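# Minimax user sampling in strongly convex federated learning: when noisy users should be polled less

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far the leading error term and the sampling probabilities of Armacki et al. for federated learning can be improved. The losses are smooth and strongly convex. Users differ in gradient noise, number of local steps, link capacity, and a known bound on their gradient at the optimum. Work that is not delivered in its own epoch is lost. For every such profile and upload budget we identify a quantity $\mathcal E$, the value of a convex program. For long horizons, no protocol has worst-case error below $(1-\epsilon)\mathcal E$. This includes arbitrary online user selection, provided the dimension is large compared with the number of scheduling and side-information bits. After a burn-in, an offline protocol attains $(16+\epsilon)\mathcal E$, and $(1+\epsilon)\mathcal E$ on quadratic losses. When link capacities do not bind, we evaluate $\mathcal E$ within a factor of two. If the users also share a minimizer, we solve the program exactly. The least noisy user then receives at least half of the budget, and users noisier than it by more than the condition number receive nothing. In this regime the square-root sampling rule can lose an unbounded factor, whichever algorithm processes the uploads.**

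***Index Terms*—Federated learning, User sampling, Minimax lower bounds, Biased aggregation.**

## I. Introduction

In federated learning (FL), $N$ users minimize the average of their losses through a server that can receive only a few uploads per epoch. Deciding who uploads is therefore part of the algorithm.

Armacki et al. [1] study this decision when user $i$ has gradient variance $\sigma_i^2$, takes $K_i$ local steps, and reaches the server with probability $q_i$. Write $\nu_i^2=\sigma_i^2/K_i$, and let $\zeta_i$ bound the norm of user $i$'s gradient at the optimum. For $\mu$-strongly convex losses, the leading term of their bound for FedAvg after $R$ epochs is

$$
\frac{1}{\mu N^2R}\sum_{i=1}^N\left(\frac{\nu_i^2}{q_i}+\frac{1-q_i}{q_i}\zeta_i^2\right).\tag{1}
$$

Minimizing (1) under a budget gives $q_i\propto\sqrt{\nu_i^2+\zeta_i^2}$, subject to link capacities. Noisy users are thus polled more, and users with more local steps less. The rules in [2], [3] have the same form, which goes back to Neyman allocation [4]. They are optimal for a particular unbiased update. We ask what is optimal among all protocols.

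Several parts of the answer are known. Control variates and stored updates remove the $\zeta_i$ term from the leading order [5], [6]. For workers with given speeds, optimal rates are known for identical losses and for arbitrary losses [7]. The closest work is Tyurin's [8], which measures squared distance to the solution. It shows that similarity of gradients or Hessians does not improve the arbitrary-loss rate at small target errors. It also shows that common minimizers and a local Polyak–Łojasiewicz condition give the identical-loss rate, and remarks that converting this to function values is loose.

Trading bias for variance through aggregation weights is also an established idea. It is used in [9] for one user's own loss under equal noise, with strongly convex bounds that match at condition number one. It is used in [10] for rarely available users, in [11] for independent zero-mean user biases, and in [12] for averages of bounded means. These results do not give the minimax function error for general $(\nu_i,\zeta_i)$ and condition number, or the sampling probabilities that attain it.

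We make three contributions. First, we characterize the minimax error by one quantity $\mathcal E$, for stateless users with known $\zeta_i$. After a burn-in and in high dimension, the bounds agree within a factor close to 16, and within a factor close to 1 for quadratics. The lower bound covers every online selection rule.

Second, when link capacities do not bind, we give explicit weights and probabilities within a factor two of $\mathcal E$. For a common minimizer they are exactly optimal, and they reverse both recommendations of [1] for the least and the most noisy users.

Third, we show by example that the improvement is unbounded and that it requires prior knowledge of the $\zeta_i$.

The lower bound adapts Donoho's hardest-subfamily duality [13] and Pinsker's Gaussian prior [14] to unknown curvatures and a chosen sampling design. The upper bound uses per-user batches as in [7] and standard iterate averaging [15], [16].

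## II. Problem setup

### A. Federated learning model

The users minimize

$$
f(w)=\frac1N\sum_{i=1}^Nf_i(w),\qquad w\in\mathbb R^d,
$$

which has minimizer $w^*$ and minimum $f^*$. In each of $R$ epochs the server broadcasts a message. User $i$ then makes $K_i$ calls to a stochastic gradient oracle for $f_i$. Its query points may depend on the message, on its earlier answers in this epoch, and on independent randomness.

If $X_t^i=1$, the server receives all of user $i$'s answers from epoch $t$. If $X_t^i=0$, they are lost. As in [1], users carry no state between epochs. The server finally outputs $\hat w$, and the *error* is $\mathbb Ef(\hat w)-f^*$.

We use the constraints of [1], with link capacities $k_i\in(0,1]$ and budget $S>0$. On every problem instance, the delivery rates $q_i=\frac1R\sum_t\mathbb P(X_t^i=1)$ must lie in

$$
\mathcal Q=\Big\{q:\ 0\le q_i\le k_i,\ \ \sum_iq_i\le S\Big\}.
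$$

Taking $k=q$ and $S=\sum_iq_i$ covers prescribed probabilities $q$.

### B. User selection

We distinguish three nested classes of protocols.

1) *Offline:* the $X_t^i$ are independent Bernoulli$(q_i)$ variables.

2) *Server-driven:* the $X_t^i$ depend on what the server has already received and on independent randomness, such as link states.

3) *Online:* a scheduler chooses the $X_t^i$. It may inspect the losses themselves and all answers so far, delivered or not. It may also send the server fixed-length messages totalling $T$ bits.

The server always observes the $X_t^i$. The norm-based rule of [2], which [1] deploys, is online with $T=O(NR)$ when norms are sent at fixed precision.

## III. Minimax error and optimal activation

### A. Minimax error

An *instance* consists of losses and oracles that satisfy the following assumptions. All the parameters are known to the protocol.

**Assumption 1.** *Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$. The initial point satisfies $\|w_0-w^*\|^2\le\Delta_0$.*

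**Assumption 2.** *Each oracle call uses a fresh independent seed. Its answer is unbiased for $\nabla f_i$ at the query point and has variance at most $\sigma_i^2$, where $\sigma_i>0$.*

**Assumption 3.** *$\|\nabla f_i(w^*)\|\le\zeta_i$ for every $i$.*

Assumption 3 describes the class on which (1) is a uniform bound. Let $\kappa=L/\mu$. A bar over a vector denotes the mean of its entries, and $C,C_0$ denote absolute constants.

For weights $\lambda\in\mathbb R^N$, put $\Lambda=\sum_i\lambda_i$ and define, with $0/0=0$,

$$
\beta(\lambda)=\min_{t\in\mathbb R}\sum_i|\lambda_i-t|\zeta_i,\qquad
V(\lambda,q)=\frac1R\sum_i\frac{\lambda_i^2\nu_i^2}{q_i},\qquad
m(\lambda)=\min_{h\in[\mu,L]^N}\big(\langle\lambda,h\rangle-\bar h\big).
$$

Consider the surrogate $F=\sum_i\lambda_if_i$, whose weights need not sum to one. Then $\beta$ bounds $\|\nabla F(w^*)\|$, $V$ is the variance of an estimate of $\nabla F$, and $m$ is the guaranteed strong convexity of $F-f$. Our central quantity is

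$$
\mathcal E=\min_{q\in\mathcal Q,\ \lambda\ge0,\ m(\lambda)>0}\mathcal E(\lambda,q),\qquad
\mathcal E(\lambda,q)=\frac{\beta(\lambda)^2+V(\lambda,q)}{8\,m(\lambda)}.\tag{2}
$$

After $q$ is minimized out, the objective is a squared norm divided by a concave function, so the problem is convex. Lemma 1 shows that the minimum is attained and that every minimizer satisfies

$$
m(\lambda)\ge\mu,\qquad\Lambda\le2\kappa.\tag{3}
$$

The next two theorems are proved in Appendices A and B.

**Theorem 1 (lower bound).** *Let $0<\epsilon\le1/4$ and $d\ge4\epsilon^{-2}\big(NR+T+\ln(2/\epsilon)\big)$. Every online protocol has error at least*

$$
(1-\epsilon)^3\left(\frac1{\mathcal E}+\frac{2}{\mu\Delta_0}\right)^{-1}
$$

*on some instance with quadratic losses and Gaussian noise. For server-driven protocols, $d\ge4\epsilon^{-2}\ln(2/\epsilon)$ suffices.*

**Theorem 2 (upper bound).** *Let $0<\epsilon\le1/4$, let $\lambda\ge0$ satisfy (3), and let $q\in\mathcal Q$ have $q_{\min}:=\min\{q_i:\lambda_i>0\}>0$. Suppose that*

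$$
R\ge R_0:=\frac{C_0\,\kappa}{\epsilon^5q_{\min}}\ln\frac{2\kappa}{\epsilon}\ln\frac{2N}{\epsilon}.
$$

*There are offline protocols with probabilities $q$ that have the following guarantees in every dimension.*

1) *On every instance, the error is at most $(16+C\epsilon)\,\mathcal E(\lambda,q)+\mu\Delta_0e^{-R/R_0}$.*

2) *On every instance with quadratic losses, it is at most $(1+C\epsilon)\,\mathcal E(\lambda,q)+\mu\Delta_0e^{-R/R_0}$.*

The protocols hold the model fixed until each user has delivered a quota of gradients, and then take a step on $F$. The server stores no per-user vectors.

To combine the theorems, take a minimizer of (2) and replace $q_i$ by $(1-\epsilon)q_i+\epsilon\min\{k_i,S/N\}$. This stays in $\mathcal Q$ and increases the objective by a factor of at most $1/(1-\epsilon)$. Let $R_1$ be the value of $R_0$ for $q_{\min}=\epsilon\min\{S/N,\min_ik_i\}$.

**Corollary 1.** *Let $d$ be as in Theorem 1, let $R\ge R_1$, and suppose that $\epsilon^{-1}\mu\Delta_0e^{-R/R_1}\le\mathcal E\le\epsilon\mu\Delta_0$. Then the minimax error lies between $(1-C\epsilon)\mathcal E$ and $(16+C\epsilon)\mathcal E$. Over quadratic losses it lies between $(1-C\epsilon)\mathcal E$ and $(1+C\epsilon)\mathcal E$.*

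To relate $\mathcal E$ to (1), note that

$$
\frac{1}{2\mu R\,\max_{q\in\mathcal Q}\sum_iq_i/\nu_i^2}\ \le\ \mathcal E\ \le\ \min_{q\in\mathcal Q}\frac1{2\mu N^2R}\sum_i\frac{\nu_i^2}{q_i}.\tag{4}
$$

The right inequality follows by taking $\lambda_i=2/N$. The left follows from $m(\lambda)\le\mu(\Lambda-1)\le\mu\Lambda^2/4$ and Cauchy–Schwarz. Hence $\mathcal E$ never exceeds half of (1). Also, $\mathcal E$ has order $1/R$, so the conditions on $\mathcal E$ in Corollary 1 hold for all large $R$.

### B. Optimal offline sampling probabilities

We now assume $S\le\min_ik_i$, so that the capacities do not bind. The experiment in [1] uses $S=1$ and a rule designed for $k_i=1$, which is such a case. Put $s_i=\nu_i/\sqrt{SR}$, and for $A\subseteq[N]$ define

$$
e(A)=\sum_{i\in A}s_i+\min\Big\{\sum_{i\in A}\zeta_i,\ \sum_{i\notin A}\zeta_i\Big\}.
$$

Let

$$
x=\min_{A\ne\emptyset}\frac{e(A)}{|A|},\qquad
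y=\frac1N\min_{A}\big\{e(A)+\kappa x\,(N-|A|)\big\},\tag{5}
$$

and let $A_1$ and $A_2$ attain these two minima. The following result is proved in Appendix C.

**Theorem 3 (closed form).** *If $S\le\min_ik_i$, then*

$$
\frac{xy}{4\mu}\le\mathcal E\le\frac{xy}{2\mu},
$$

*and the right inequality is an equality when $\zeta=0$. The pair*

$$
\lambda=\frac{\mathbf 1_{A_2}}N+\Big(\frac yx+\kappa\frac{N-|A_2|}{N}\Big)\frac{\mathbf 1_{A_1}}{|A_1|},\qquad
q_i=\frac{S\lambda_i\nu_i}{\sum_j\lambda_j\nu_j}\tag{6}
$$

*satisfies (3) and $\mathcal E(\lambda,q)\le xy/(2\mu)$.*

The users in $A_1$ locate $w^*$ most accurately and receive extra weight. The users in $A_2$ keep their usual weight, and all others are dropped.

The definitions give $x\le y\le\min\{\bar s,\kappa x\}$ and $x\le\min_i(s_i+\zeta_i)$. It follows that the noise term of (1) at its best probabilities, $\bar s^2/\mu$, is optimal up to a constant exactly when $x$ is comparable to $\bar s$. This holds if every $\zeta_i\ge\max_js_j$, because then $x=y=\bar s$. On the other hand, one user with $s_i+\zeta_i\ll\bar s$ improves the rate, however heterogeneous the others are. When all $\zeta_i$ are positive and fixed, the improvement is therefore a finite-horizon effect. For a common minimizer it persists for all $R$.

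**Corollary 2.** *Let $S\le\min_ik_i$, $\zeta=0$ and $\nu_1=\min_i\nu_i$. Put $W=\sum_j\min\{\nu_j,\kappa\nu_1\}$. Then*

$$
\mathcal E=\frac{\nu_1W}{2\mu NSR},
$$

*and this value is attained by the probabilities*

$$
q_i=\begin{cases}S\nu_i/(2W),&i\ne1,\ \nu_i\le\kappa\nu_1,\\[2pt] 0,&\nu_i>\kappa\nu_1,\end{cases}
\qquad q_1=S-\sum_{i\ne1}q_i\ \ge\ \frac S2 .
$$

This is Theorem 3 with $A_1=\{1\}$ and $A_2=\{i:\nu_i\le\kappa\nu_1\}$. The square-root rule survives only for users of intermediate noise. With equal variances $\sigma_i^2$, the user with the most local steps is polled most.

### C. Online protocols

In [1], the online rule is related to the offline rule by an approximation near the solution. Corollary 1 gives a worst-case comparison with all online rules. In high dimension and after the burn-in, they gain at most a factor $16+C\epsilon$ over the best offline protocol, and at most $1+C\epsilon$ on quadratics.

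Reference [1] also suggests estimating the $\zeta_i$. Our protocols tolerate moderate errors in these bounds. If the true norms exceed them by a factor $c\ge1$, the first term in Theorem 2 grows by at most $c^2$, since only $\beta$ changes. However, estimates cannot replace prior knowledge in general. The proof of the next statement is in Appendix C.

**Proposition 1.** *Let $N=3$, $\mu=L$, $S=k_i=1$, $\nu=(\eta,\eta,1)$ and $\Delta_0\ge1/(9\mu^2R)$. There are two instances, with different vectors $\zeta$, for each of which $\mathcal E\le\eta^2/(2\mu R)$. Any method that is not told $\zeta$ and sees only oracle answers, delivered or not, has error at least $1/(144\mu R)$ on one of them.*

## IV. Examples

Throughout this section, $\zeta=0$, $N\ge2$ and $S\le\min_ik_i$.

*The cost of the square-root rule.* Let $\nu=(\eta,1,\dots,1)$ with $\eta\le1/N$. Table I compares three choices of probabilities. Its first two rows follow from the left side of (4) with $k=q$, so by Theorem 1 they apply to every algorithm that uses those probabilities. In these rows, $\sum_iq_i/\nu_i^2$ is at most $2S/((N-1)\eta)$ and $2S/(N\eta^2)$, respectively.

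**TABLE I.** The value of $\mu SR\,\mathcal E$ for given probabilities.

| Probabilities | $\mu SR\,\mathcal E$ |
|---|---|
| Rule of [1], $q_i\propto\nu_i$ | $\ge(N-1)\eta/4$ |
| Any $q$ with $q_1=\min_iq_i$ | $\ge N\eta^2/4$ |
| Corollary 2 | $\le\kappa\eta^2/2$ |

The rule of [1] loses a factor of at least $(N-1)/(2\kappa\eta)$, which is unbounded as $\eta\to0$. Every rule that increases with the noise level loses at least $N/(2\kappa)$. The bound (1) itself is at least $1/(4\mu SR)$ here.

*Comparison with the two known guarantees.* Unbiased aggregation gives an error of order $\bar\nu^2/(\mu SR)$. Polling only the least noisy user and converting a distance bound such as that of [8] gives order $\kappa\nu_1^2/(\mu SR)$. For $\nu=(1,\sqrt\kappa,\dots,\sqrt\kappa)$, both have order $\kappa/(\mu SR)$. Corollary 2 gives $\mathcal E\le\sqrt\kappa/(2\mu SR)$.

*Three sites.* Let $\nu=(1,3,20)$, $\kappa=10$ and $S=1$. The rule of [1] gives $q=(1,3,20)/24$, and equal weights then give at best $\mathcal E(\lambda,q)=32/(\mu R)$. Corollary 2 gives $q=(25,3,0)/28$ and $\mathcal E=7/(3\mu R)$.

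## V. Conclusion

For smooth strongly convex losses, stateless users and known heterogeneity bounds, the program (2) determines the minimax error after a burn-in and in high dimension. It does so within a constant factor in general, and with the exact constant for quadratics. We have not determined the exact constant for general smooth losses or the optimal burn-in. The lower bound does not cover users that store undelivered gradients and forward them later.

## Appendix A. Lower bound

We use the following case of Sion's theorem [17]. For a continuous convex–concave function on a product of two convex sets, one of them compact, the infimum and supremum may be exchanged.

### A. Finding a hard family

Define

$$
I(a)=\max_{q\in\mathcal Q}R\sum_i\frac{q_ia_i^2}{\nu_i^2},\qquad
\mathcal Z=\Big\{b\in\mathbb R^N:\ |b_i|\le\zeta_i,\ \sum_ib_i=0\Big\}.
$$

Linear programming duality gives $\beta(\lambda)=\max_{b\in\mathcal Z}\langle\lambda,b\rangle$.

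**Lemma 1.** *The minimum in (2) is attained, and every minimizer satisfies (3). Moreover, there exist $h\in[\mu,L]^N$, $\gamma\ge0$, $b\in\gamma\mathcal Z$ and $a\in\mathbb R^N$ such that*

$$
h=a+b,\qquad\gamma^2+I(a)\le\frac{\bar h}{2\mathcal E}.
$$

*Proof.* Since $\mathcal Q$ contains a positive vector, $\sqrt I$ is a norm. Put $V(\lambda)=\min_{q\in\mathcal Q}V(\lambda,q)$, where the minimum exists by lower semicontinuity. Sion's theorem gives

$$
V(\lambda)=\min_{q\in\mathcal Q}\sup_a\Big\{2\langle\lambda,a\rangle-R\sum_i\frac{q_ia_i^2}{\nu_i^2}\Big\}=\sup_a\{2\langle\lambda,a\rangle-I(a)\}.
$$

Thus $\sqrt V$ is the dual norm of $\sqrt I$. Consequently the norm $n(\lambda)=\sqrt{\beta(\lambda)^2+V(\lambda)}$ is the support function of the compact convex set

$$
\mathcal C=\{a+b:\ b\in\gamma\mathcal Z\text{ and }\gamma^2+I(a)\le1\text{ for some }\gamma\ge0\}.
$$

On the feasible set of (2) we have $0<m(\lambda)\le\mu(\Lambda-1)$. So $n^2/m$ tends to infinity as $m\to0$ or $\|\lambda\|\to\infty$, and the minimum is attained.

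Replacing $\lambda$ by its positive part does not increase $\beta$ or $V$, and does not decrease $m$. Hence $n(\lambda)^2\ge8\mathcal E\,m(\lambda)$ for all $\lambda\in\mathbb R^N$, the case $m(\lambda)\le0$ being trivial. Equivalently,

$$
\inf_{\lambda\in\mathbb R^N}\ \max_{h\in[\mu,L]^N}\big\{n(\lambda)^2-8\mathcal E(\langle\lambda,h\rangle-\bar h)\big\}\ge0.
$$

By Sion's theorem, a single $h$ works for all $\lambda$. Replacing $\lambda$ by $t\lambda$ gives

$$
P_\lambda(t):=t^2n(\lambda)^2-8\mathcal E\,t\langle\lambda,h\rangle+8\mathcal E\bar h\ge0\qquad\text{for all }t\in\mathbb R.
$$

The discriminant is nonpositive, so $\sqrt{2\mathcal E/\bar h}\,\langle\lambda,h\rangle\le n(\lambda)$ for all $\lambda$. Therefore $\sqrt{2\mathcal E/\bar h}\,h\in\mathcal C$, and rescaling gives the stated decomposition.

If $\lambda$ is a minimizer, then $P_\lambda(1)=8\mathcal E\big(m(\lambda)-\langle\lambda,h\rangle+\bar h\big)\le0$. Hence $P_\lambda(t)=n(\lambda)^2(t-1)^2$. Comparing coefficients gives $m(\lambda)=\bar h\ge\mu$ and $\mu\Lambda\le\langle\lambda,h\rangle=2\bar h\le2L$. □

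### B. Proof of Theorem 1

Translate so that $w_0=0$, and take $h,a,b,\gamma$ from Lemma 1. For $\theta\in\mathbb R^d$, let

$$
f_i(w)=\frac{h_i}2\|w\|^2-a_i\langle\theta,w\rangle.
$$

A query of user $i$ at $w$ returns $h_iw-Y$, where $Y=a_i\theta+\xi$ and $\xi\sim\mathcal N(0,\sigma_i^2\mathrm{Id}/d)$ is fresh. Since $\bar a=\bar h$,

$$
w^*=\theta,\qquad f(w)-f^*=\frac{\bar h}2\|w-\theta\|^2,\qquad\nabla f_i(w^*)=b_i\theta.
$$

Define $D>0$ by $D^{-2}=\Delta_0^{-1}+\gamma^2$. Assumptions 1–3 hold whenever $\|\theta\|\le D$.

Draw $\theta\sim\mathcal N(0,D^2\mathrm{Id}/d)$ and let $G=\{\|\theta\|\le D\}$. The median of $\chi_d^2$ is below $d$, so $\mathbb P(G)\ge1/2$. Let $U$ collect the protocol's independent randomness.

A *transcript* $p$ lists all the $X_t^i$ and the side bits. There are at most $2^{NR+T}$ transcripts. Fix one, and let $\hat w_p$ be the server's output when it is fed $p$. By induction over epochs and calls, $\hat w_p$ is a function of $U$ and of the variables $Y$ that $p$ marks as delivered. Given these variables, $\theta$ is Gaussian with covariance $v_p\mathrm{Id}/d$, where

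$$
\frac1{v_p}=\frac1{D^2}+\sum_{t,i}X_t^i(p)\frac{a_i^2}{\nu_i^2}.
$$

Among balls of a given radius, the one centered at the mean has the largest isotropic Gaussian measure. The Chernoff bound for $\chi^2_d$ therefore gives

$$
\mathbb P\big(\|\hat w_p-\theta\|^2\le(1-\epsilon)v_p\big)\le\mathbb P\big(\chi_d^2\le(1-\epsilon)d\big)\le e^{-d\epsilon^2/4}.\tag{7}
$$

Let $H$ be the event that $\|\hat w_p-\theta\|^2>(1-\epsilon)v_p$ for every $p$. A union bound and the condition on $d$ give $\mathbb P(H^c)\le\epsilon/2$. Hence $\mathbb P(H\mid G)\ge1-\epsilon$.

Let $\pi$ be the realized transcript. On $H$ we have $\|\hat w-\theta\|^2>(1-\epsilon)v_\pi$, however the scheduler chose $\pi$. The delivery rates lie in $\mathcal Q$ for every $\theta$ with $\|\theta\|\le D$, so

$$
\mathbb E[1/v_\pi\mid G]\le D^{-2}+I(a)\le\frac1{\Delta_0}+\frac{\bar h}{2\mathcal E}.
$$

By Cauchy–Schwarz, $\mathbb E[v_\pi\mathbf 1_H\mid G]\ge\mathbb P(H\mid G)^2/\mathbb E[1/v_\pi\mid G]$. Therefore

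$$
\mathbb E[f(\hat w)-f^*\mid G]\ge(1-\epsilon)^3\left(\frac2{\bar h\Delta_0}+\frac1{\mathcal E}\right)^{-1}.
$$

Some $\theta$ with $\|\theta\|\le D$ has at least this error, and $\bar h\ge\mu$ gives the claim.

For a server-driven protocol, each $X_t^i$ is a function of $U$ and of earlier deliveries. The likelihood of the server's observations is then the product of the Gaussian densities of the delivered $Y$. So the posterior covariance is $v_\pi\mathrm{Id}/d$, and (7) holds for $\pi$ itself. We take $H=\{\|\hat w-\theta\|^2>(1-\epsilon)v_\pi\}$, and no union bound is needed. □

## Appendix B. Upper bound

Fix $\lambda$ and $q$, and abbreviate $\beta(\lambda)$, $m(\lambda)$ and $V(\lambda,q)$ to $\beta$, $m$ and $V$. The surrogate $F=\sum_i\lambda_if_i$ is $\mu'$-strongly convex and $L'$-smooth, where $\mu'=\mu\Lambda\ge m$ and $L'=L\Lambda$. Denote its minimizer by $w_\lambda$ and its minimum by $F^*$.

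For every $t$ we have $\nabla F(w^*)=\sum_i(\lambda_i-t)\nabla f_i(w^*)$. Hence $\|\nabla F(w^*)\|\le\beta$ and $\|w_\lambda-w^*\|\le\beta/\mu'$.

### A. Passing from the surrogate to the objective

**Lemma 2.** *For every $w$,*

$$
f(w)-f^*\le F(w)-F^*+\frac{\beta^2}{2m}.
$$

*If the losses are quadratic, then also*

$$
f(w)-f^*\le\frac{\|\nabla F(w)-\nabla F(w^*)\|^2}{8m}.
$$

*Proof.* Put $m_i=\min\{\mu(\lambda_i-\frac1N),L(\lambda_i-\frac1N)\}$, so that $\sum_im_i=m$. Each function $(\lambda_i-\frac1N)f_i-\frac{m_i}2\|\cdot\|^2$ is convex. Hence $F-f$ is $m$-strongly convex. With $u=w-w^*$, this gives

$$
f(w)-f^*\le F(w)-F(w^*)+\beta\|u\|-\frac m2\|u\|^2,
$$

which implies the first claim.

For quadratics, $\langle\nabla f(w),u\rangle=2(f(w)-f^*)$. Strong monotonicity of $\nabla(F-f)$ then gives

$$
2(f(w)-f^*)\le\|\nabla F(w)-\nabla F(w^*)\|\,\|u\|-m\|u\|^2.
$$

Maximizing the right side over $\|u\|$ proves the second claim. □

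### B. The protocol

Split the epochs into $M=\lfloor R/B\rfloor$ blocks of length $B=\lceil2\epsilon^{-2}q_{\min}^{-1}\ln(2N/\epsilon)\rceil$. Throughout a block, users query only the current point $z_j$, starting from $z_0=w_0$. Each upload is the mean of $K_i$ answers.

A block is *complete* if every user with $\lambda_i>0$ delivers at least $n_i=\lceil(1-\epsilon)q_iB\rceil$ uploads. Incomplete blocks are discarded. After a complete block, the server sets $z_{j+1}=z_j-\alpha_jg_j$. Here $g_j$ is the sum, over these users, of $\lambda_i$ times the mean of the first $n_i$ uploads of user $i$.

Put $J_0=\lfloor\epsilon M\rfloor$ and $J=\lfloor(1-2\epsilon)M\rfloor$. The server takes $J_0+J$ steps. If there are too few complete blocks, it outputs $w_0$.

If $C_0$ is large enough, then $R\ge R_0$ implies $M\ge1/\epsilon$, $J\ge\kappa/\epsilon^3$ and

$$
\max\{e^{-J_0/\kappa},\,e^{-\epsilon M/6}\}\le\Big(\frac{\epsilon}{2\kappa}\Big)^{C_1}e^{-R/R_0},\tag{8}
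$$

where $C_1$ is any absolute constant fixed in advance.

By the Chernoff and union bounds, a block is incomplete with probability at most $Ne^{-\epsilon^2q_{\min}B/2}\le\epsilon/2$. Blocks are independent, so more than $\epsilon M$ are incomplete with probability at most $e^{-\epsilon M/6}$. Outputting $w_0$ thus adds at most $\frac12\kappa\mu\Delta_0e^{-\epsilon M/6}$ to the error.

Now condition on activation variables that give enough complete blocks. They are independent of the oracle seeds. So, given the past, $g_j$ is unbiased for $\nabla F(z_j)$ and has variance at most

$$
\tau^2:=\frac{RV}{(1-\epsilon)B},\qquad\text{where}\quad\frac{\tau^2}J\le(1+C\epsilon)V.\tag{9}
$$

The first $J_0$ steps use $\alpha_j=1/L'$. The map $z\mapsto z-\nabla F(z)/L'$ is a $(1-1/\kappa)$-contraction. Hence, for $j=J_0$, and for later $j$ as long as this step size is kept,

$$
\mathbb E\|z_j-w_\lambda\|^2\le\Gamma:=2e^{-J_0/\kappa}\Big(\Delta_0+\frac{\beta^2}{\mu'^2}\Big)+\frac{\tau^2}{L'\mu'}.\tag{10}
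$$

### C. Proof of Theorem 2

*General losses.* For $J_0\le j<J_0+J$, put $r_j=j-J_0+2\kappa/\epsilon$ and $\alpha_j=2/(\mu'r_j)$, so that $\alpha_jL'\le\epsilon$. Output the average of these $z_j$ with weights proportional to $r_j-1$.

Write $D_j=\mathbb E\|z_j-w_\lambda\|^2$ and $\delta_j=\mathbb EF(z_j)-F^*$. Strong convexity and the inequality $\|\nabla F\|^2\le2L'(F-F^*)$ give

$$
D_{j+1}\le(1-\alpha_j\mu')D_j-2\alpha_j(1-\epsilon)\delta_j+\alpha_j^2\tau^2.
$$

Multiplying by $(r_j-1)/\alpha_j$ yields

$$
2(1-\epsilon)(r_j-1)\delta_j\le\frac{\mu'}2\big[(r_j-1)(r_j-2)D_j-r_j(r_j-1)D_{j+1}\big]+\frac{2\tau^2}{\mu'}.
$$

The bracket telescopes, and $\sum_j(r_j-1)\ge J^2/2$. By convexity and (10),

$$
(1-\epsilon)\big(\mathbb EF(\hat w)-F^*\big)\le\frac{2\tau^2}{\mu'J}+\frac{2L'^2\Gamma}{\epsilon^2\mu'J^2}.
$$

Lemma 2, (9) and $\mu'\ge m$ now bound the error by

$$
(16+C\epsilon)\,\mathcal E(\lambda,q)+C\Psi,\qquad\Psi:=\frac{L'^2\Gamma}{\epsilon^2mJ^2}.
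$$

*Quadratic losses.* Keep $\alpha_j=1/L'$ and output the plain average of $z_j$ over $J_0\le j<J_0+J$. Since $\nabla F$ is affine,

$$
\nabla F(\hat w)=\frac{L'}J\,(z_{J_0}-z_{J_0+J})-\bar\xi,
$$

where $\bar\xi$ is the average of the $J$ martingale differences $g_j-\nabla F(z_j)$. It has mean zero and second moment at most $\tau^2/J$. By (10) and Minkowski's inequality,

$$
\big(\mathbb E\|\nabla F(\hat w)-\nabla F(w^*)\|^2\big)^{1/2}\le\sqrt{\beta^2+\tau^2/J}+\frac{2L'\sqrt\Gamma}J.
$$

Square this using $(u+v)^2\le(1+\epsilon)u^2+(1+1/\epsilon)v^2$. Lemma 2 and (9) then bound the error by $(1+C\epsilon)\mathcal E(\lambda,q)+C\Psi$.

*The remainder.* By (3), $L'^2/m\le4\kappa^4\mu$. Therefore

$$
\Psi\le\frac{\kappa}{\epsilon^2J}\cdot\frac{\tau^2}{mJ}+\frac{2e^{-J_0/\kappa}}{\epsilon^2}\Big(4\kappa^4\mu\Delta_0+\frac{\kappa^2\beta^2}m\Big).
$$

Use $J\ge\kappa/\epsilon^3$, (9), and (8) with $C_1$ large. The sum of $C\Psi$ and the cost of outputting $w_0$ is then at most an absolute multiple of $\epsilon\,\mathcal E(\lambda,q)$, plus $\mu\Delta_0e^{-R/R_0}$. This proves both parts. □

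## Appendix C. Optimal probabilities and unknown heterogeneity

### A. Proof of Theorem 3

For $\lambda\ge0$, Cauchy–Schwarz gives $V(\lambda,q)\ge\langle\lambda,s\rangle^2$. Equality holds for $q_i=S\lambda_i\nu_i/\sum_j\lambda_j\nu_j$, which is feasible because $S\le k_i$.

The function $\phi(\lambda)=\beta(\lambda)+\langle\lambda,s\rangle$ is subadditive and positively homogeneous. Taking $t=0$ or $t=1$ in the definition of $\beta$ shows that $\phi(\mathbf 1_A)\le e(A)$.

*Upper bound.* Put $\delta=1-|A_2|/N$ and $u=y/x+\kappa\delta$. The weights (6) satisfy

$$
\phi(\lambda)\le(y-\kappa x\delta)+ux=2y,\qquad m(\lambda)\ge\mu u-L\delta=\frac{\mu y}x.
$$

Hence $\mathcal E(\lambda,q)\le\phi(\lambda)^2/(8m(\lambda))\le xy/(2\mu)$.

Since $e(A)\ge x|A|$ for all $A$, we have $y\ge x$. Taking $A=\emptyset$ in (5) gives $y\le\kappa x$. So $m(\lambda)\ge\mu$ and $\Lambda=1-\delta+u\le2\kappa$, which is (3).

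*Lower bound.* Minimize over $A$ in (5) separately for the two branches of $e(A)$. This gives

$$
Ny=\min\Big\{\sum_i\min\{s_i+\zeta_i,\ \kappa x\},\ \ \sum_i\min\{s_i,\ \kappa x+\zeta_i\}\Big\}.\tag{11}
$$

Define

$$
\ell_i=\max\{-\zeta_i,\ x-s_i\},\qquad b_i^\circ=\max\big\{-\zeta_i,\ \min\{\zeta_i,\kappa x-s_i\}\big\}.
$$

Since $x\le s_i+\zeta_i$, we have $\ell_i\le b_i^\circ\le\zeta_i$. With $A=\{i:x-s_i\ge-\zeta_i\}$, we also have $\sum_i\ell_i\le x|A|-e(A)\le0$.

We choose $b\in\mathcal Z$ with $b\ge\ell$ as follows, and set $c_i=\min\{\kappa x,s_i+b_i\}\in[x,\kappa x]$.

*Case 1: $\sum_ib_i^\circ\le0$.* Choose $b_i\in[b_i^\circ,\zeta_i]$ with zero sum. Then $c_i\ge\min\{\kappa x,s_i+\zeta_i\}$.

*Case 2: $\sum_ib_i^\circ>0$.* Choose $b_i\in[\ell_i,b_i^\circ]$ with zero sum. Then $c_i-b_i\ge\min\{\kappa x+\zeta_i,s_i\}$.

In both cases (11) gives $\bar c\ge y$. The vector $\mu c/x$ lies in $[\mu,L]^N$. So every $\lambda\ge0$ with $m(\lambda)>0$ satisfies

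$$
\phi(\lambda)\ge\langle\lambda,b+s\rangle\ge\langle\lambda,c\rangle\ge\bar c+\frac x\mu\,m(\lambda)\ge2\sqrt{\frac{xy\,m(\lambda)}\mu}.
$$

Finally, $\beta^2+V\ge\phi^2/2$ in general, and $\beta^2+V\ge\phi^2$ when $\zeta=0$. These give $\mathcal E\ge xy/(4\mu)$ and $\mathcal E\ge xy/(2\mu)$, respectively. □

### B. Proof of Proposition 1

Let $w_0=0$ and $u=1/(3\sqrt R)$, and fix a unit vector $v$. Take $\nabla f_i(w)=\mu w-\theta_iv$, with Gaussian noise of variance $\sigma_i^2$ along $v$.

For $\theta=(0,u,-u)$, the minimizer is $0$ and we may take $\zeta=(0,u,u)$. For $\theta=(0,u,2u)$, the minimizer is $uv/\mu$ and we may take $\zeta=(u,0,u)$. In both cases $y=x\le\eta/\sqrt R$, so Theorem 3 gives $\mathcal E\le\eta^2/(2\mu R)$.

Only user 3 distinguishes the two instances. The Kullback–Leibler divergence between the two laws of all answers is $R(3u)^2/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

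At every point $w$, the two suboptimalities sum to at least $u^2/(4\mu)$. The two expected errors therefore sum to at least $u^2/(8\mu)$. One of them is at least $u^2/(16\mu)=1/(144\mu R)$. □
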